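# Large-cluster identification of monotone spillover mediation effects without cross-world independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cluster-randomized trial, the natural indirect effect splits into an individual part and a spillover part. The spillover part is usually identified from two cross-world independence assumptions, one more than the indirect effect itself requires. We ask whether it needs either. We consider bounded outcomes and finite ordinal mediators, and allow observed treatment-induced confounders. We assume single-world ignorability of the cluster's outcome vector, and that treated outcomes depend on peers only through their mean mediator, monotonically. We then bound the distance between the spillover mediation effect and an explicit observed-data functional. The bound vanishes as the cluster size $n$ grows if the residual outcome correlation vanishes, the control-arm mediator total has vanishing point masses, and the response curves of treated clusters become parallel. The residual variance $v$ of the cluster mean enters through $(3v)^{1/3}$, with optimal exponent and constant. In a binary model with conditionally independent outcomes, we determine exactly when the spillover effect is identified in the limit. Its identified interval then has half-length asymptotic to $\gamma\sqrt{\log n/n}$, for an explicit $\gamma$. In the same model, the natural direct, natural indirect and individual mediation effects all remain unidentified.

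## 1. Introduction

In a cluster-randomized trial (CRT), treatment can reach an individual's outcome directly, through that individual's mediator, or through the mediators of other cluster members. VanderWeele (2010) and VanderWeele et al. (2013) formalized these routes as the natural direct effect (NDE), the individual mediation effect (IME) and the spillover mediation effect (SME). The last two add up to the natural indirect effect (NIE). Cheng and Li (2024) developed the semiparametric theory of these estimands. They identify the NIE by assuming that treated outcomes are independent of control mediators. For the SME they also assume that one individual's treated mediator is independent of the others' control mediators. No experiment can enforce either of these *cross-world* independences, so the SME appears to be the most fragile of the estimands.

Several approaches weaken such assumptions. For independent data, Robins and Richardson (2010), Tchetgen Tchetgen and Phiri (2014) and Miles et al. (2017) bound natural effects under single-world assumptions. Point identification can be recovered from the absence of individual-level interaction (Robins and Greenland, 1992), or from a baseline marker that reveals the counterfactual mediator (Nabi and Benkeser, 2026). Treatment-induced confounding is a further obstacle (Avin et al., 2005). For CRTs, Ohnishi et al. (2026) give sensitivity analyses for both cross-world assumptions. Their identification theorem for the SME keeps the first assumption and replaces the second by a Gaussian copula with unidentified parameters. Ham et al. (2026) avoid both assumptions and allow treatment-induced confounders, but change the target to interventional effects. To our knowledge, it has not been asked whether the natural SME can itself be identified without cross-world independence.

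This article shows that, in large clusters, it can. First, under single-world ignorability and monotone spillover through the peer mean, we bound the identification error of the SME by observable quantities. The bound vanishes under weak residual outcome dependence and two further conditions on the observed law (Theorem 1 and Corollary 1). Second, in a binary model with conditionally independent outcomes, we find the limit of the joint identified set of all the effects. The SME is identified in the limit under an explicit necessary and sufficient condition, whereas the NIE never is (Theorem 2). This reverses the usual ordering of the two estimands. Finally, we obtain the exact asymptotic length of the identified interval in that model (Theorem 3), and show that the cube-root term in the general bound cannot be improved (Theorem 4). All proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notation and data structure

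For each of $K$ independent clusters we observe, in temporal order:

- the size $N$ and baseline covariates $\mathbf C$;
- a treatment $A\in\{0,1\}$;
- post-treatment confounders $D$, possibly empty;
- mediators $\mathbf M\in\{0,\dots,L\}^N$;
- outcomes $\mathbf Y\in[0,1]^N$.

The potential variables are $D(a)$, $\mathbf M(a)$ and $\mathbf Y(a,\mathbf m)$. In the last of these, $D$ keeps its natural value $D(a)$. A subscript $-j$ removes individual $j$.

Except in Corollary 1, all statements are conditional on $(\mathbf C,N)=(\mathbf c,n)$ with $n\ge4$, and we suppress this conditioning. Write
$$S=\sum_{l=1}^nM_l(0),\qquad S_{-j}=S-M_j(0).$$
The *identified set* of an estimand consists of its values over all causal models that satisfy the stated assumptions and reproduce the observed law.

### 2.2 A motivating example

Consider a hypothetical trial that promotes a hygiene practice in villages of $n$ residents. The mediator records adoption, and the outcome records freedom from infection. In a control village, residents adopt independently with a village-specific probability that is uniform on $[0,1]$. In treated villages, this probability has mean $0.7$. Given all the mediators in a treated village, outcomes are independent, and each resident's success probability is the fraction of peers who adopt.

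Under the two cross-world assumptions, the NIE and the SME both equal $0.2$. Section 5 shows what survives when those assumptions are replaced by ours. As $n$ grows, the NIE can lie anywhere between $-0.05$ and $0.45$, but the SME must converge to $0.2$.

## 3. Causal estimands, assumptions, and identification

Following Cheng and Li (2024), let
$$\theta(a,a^*)=\mathbb E\Big\{\frac1n\sum_jY_j\big(a,\mathbf M(a^*)\big)\Big\},\qquad 
\tau=\mathbb E\Big\{\frac1n\sum_jY_j\big(1,M_j(1),\mathbf M_{-j}(0)\big)\Big\},$$
and abbreviate $\theta=\theta(1,0)$. Then
$$\mathrm{NDE}=\theta-\theta(0,0),\quad \mathrm{IME}=\tau-\theta,\quad \mathrm{SME}=\theta(1,1)-\tau,\quad \mathrm{NIE}=\theta(1,1)-\theta .$$
Randomization identifies $\theta(0,0)$ and $\theta(1,1)$. Assumptions 3 and 5 of Cheng and Li (2024) identify $\theta$ and $\tau$ through
$$Y_j(1,\mathbf m)\perp\{\mathbf M(1),\mathbf M(0)\},\qquad M_j(1)\perp\mathbf M_{-j}(0).\tag{1}$$
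We replace (1) by assumptions that leave the dependence between the two arms unrestricted.

**Assumption 1** (*Design*). Consistency and composition hold. The treatment is independent of all baseline and potential variables, with $0<\mathbb P(A=1)<1$. For every $\mathbf m$, $\mathbb P(\mathbf M=\mathbf m\mid A=1,D)>0$.

**Assumption 2** (*Single-world ignorability*). For each $a$ and each $\mathbf m$, $\mathbf Y(a,\mathbf m)\perp\mathbf M(a)\mid D(a)$.

**Assumption 3** (*Monotone stratified spillover*). There are random functions $R_j(b,t)$, nondecreasing in $t$, such that $Y_j(1,\mathbf m)=R_j(m_j,\sum_{l\ne j}m_l)$.

Assumption 2 would hold by design if the mediators were randomized given $D$. It concerns the whole outcome vector, whereas (1) concerns one outcome at a time, and we use this joint form.

Assumption 3 combines stratified interference (Hudgens and Halloran, 2008) with monotone response (Manski, 1997). The peer mean is the summary that Cheng and Li (2024) suggest for their working models. The assumption restricts individual responses within the treated arm, so it can be refuted but not fully verified. It leaves the effect of one's own mediator unrestricted. Nonincreasing spillover is covered by replacing $Y$ with $1-Y$.

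Define the treated-arm regression
$$\eta_j(d,b,t)=\mathbb E\Big(Y_j\,\Big|\,A=1,D=d,M_j=b,\sum_{l\neq j}M_l=t\Big).$$
We extend $\eta_j$ and $R_j$ to all integers $t$ by holding them constant below $0$ and above $(n-1)L$. Our identifying functional is
$$\tau^\circ=\frac1n\sum_j\sum_t\mathbb E\{\eta_j(D,M_j,t)\mid A=1\}\,\mathbb P(S_{-j}=t).\tag{2}$$
When $D$ is empty, (2) is the mediation functional of Cheng and Li (2024). Otherwise it keeps the natural dependence between $D$ and $M_j$, unlike the interventional functional of Ham et al. (2026).

The error of (2) depends on four observable quantities. To define them, introduce the response curve of a treated cluster and its mean,
$$g(t)=\frac1n\sum_j\eta_j\{D(1),M_j(1),t\},\qquad \bar g(t)=\mathbb E\,g(t).$$
Let $c_{jl}(d,b,b',s)$ be the covariance of $Y_j$ and $Y_l$ given $A=1$, $D=d$, $M_j=b$, $M_l=b'$ and mediator total $s$. Put
$$\begin{aligned}
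v&=\mathbb E\Big\{\max_{2L\le s\le(n-2)L}\ \frac1{n^2}\sum_{j,l}c_{jl}(D,M_j,M_l,s)\,\Big|\,A=1\Big\},\\
\omega&=\max\Big[\mathbb E\max_t\{g(t)-\bar g(t)\},\ \mathbb E\max_t\{\bar g(t)-g(t)\}\Big],\\
\delta&=\mathbb E\{\bar g(S+L)-\bar g(S-2L)\},\\
\beta_r&=\mathbb P\{S\notin[(r+1)L,(n-r-1)L]\}.
\end{aligned}$$
Here $v$ is the residual variance of the cluster-mean outcome, and $\omega$ measures how far the response curves are from parallel. The term $\delta$ measures the influence of a few peers. The term $\beta_r$ is the probability of an extreme control total.

A better rate is available under one more assumption.

**Assumption 4** (*Independence up to a random intercept*). There is a random variable $U$, possibly unmeasured, with the following property. For each $\mathbf m$, given $\{D(1),\mathbf M(1),U\}$, the outcomes $Y_j(1,\mathbf m)$ are independent with means $\eta_j\{D(1),m_j,\sum_{l\ne j}m_l\}+U$.

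With $U=0$, Assumption 4 reduces to a testable condition: treated outcomes are independent given $(D,\mathbf M)$. A nonzero $U$ permits a fixed intracluster correlation and may depend arbitrarily on $\mathbf M(0)$. In that case the assumption is structural, because the same $U$ must serve for every $\mathbf m$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(i) We have* $\ |\tau-\tau^\circ|\le(3v)^{1/3}+\omega+\delta+\beta_2$.

*(ii) If Assumption 4 also holds and $k=\lceil\log(2nL)\rceil$, then* $\ |\tau-\tau^\circ|\le\sqrt{(k+1)/n}+\omega+\delta+\beta_{2k}$.

The reason is that the control arm enters $\tau$ almost entirely through one number, $S$, shared by the whole cluster. Cross-world dependence can select a favorable value of $S$, but it cannot select a different value for each member. Because the cluster-average response concentrates uniformly in the total, the selection gains little. This resembles the control of selection bias in adaptive data analysis (Russo and Zou, 2016). In $\theta$, by contrast, the control arm supplies every member's own mediator and so makes $n$ separate selections.

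**Proposition 1.** *Suppose that Assumptions 1–3 hold, and let $\lambda=\max_s\mathbb P(S=s)$.*

*(a) If the correlations corresponding to $c_{jl}$, $j\ne l$, are at most $\rho\ge0$, then $v\le\{1+(n-1)\rho\}/(4n)$.*

*(b) We have $\delta\le3L\lambda$ and $\beta_r\le2(r+1)L\lambda$.*

*(c) If each $\eta_j$ is a function of $(d,b)$ plus a function of $t$, then $\omega=0$. In general, $\omega\le\{3\max_t\operatorname{Var}g(t)\}^{1/3}$. If the summands of $g(t)$ are independent for each $t$, then $\omega\le\sqrt{\log(nL)/(2n)}$.*

The first case of (c) permits any dependence among mediators and confounders. It is analogous to the no-interaction condition of Tchetgen Tchetgen and VanderWeele (2014). The other cases permit interactions when that dependence is weak.

We now average over clusters. Let $\mathrm{SME}_C$ and $\mathrm{SME}_I$ be the cluster-average and individual-average effects, which weight clusters by $1$ and $N/\mathbb E N$. Let $\mathrm{SME}_C^\circ$ and $\mathrm{SME}_I^\circ$ be the same averages with $\tau^\circ$ in place of $\tau$.

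**Corollary 1.** *Let $\mathcal B(\mathbf c,n)$ be either bound of Theorem 1, under its assumptions, and set $\mathcal B=1$ for $n<4$. Then*
$$|\mathrm{SME}_C-\mathrm{SME}^\circ_C|\le\mathbb E\,\mathcal B(\mathbf C,N),\qquad 
|\mathrm{SME}_I-\mathrm{SME}^\circ_I|\le\frac{\mathbb E\{N\mathcal B(\mathbf C,N)\}}{\mathbb EN}.$$
*For fixed $L$, the bound in Theorem 1(i) tends to zero if $n\to\infty$ and $\rho,\lambda,\omega\to0$.*

The corollary allows informative cluster size. It also allows $D$ to affect every mediator and every outcome in the cluster.

## 4. Sharp identified sets

### 4.1 Which effects are identified in large clusters?

We study a family of observed laws indexed by $n$, which we call the *binary model*. Mediators and outcomes are binary, and $D$ is empty.

- In arm $a$, the mediators are independent Bernoulli$(P_a)$ variables given a latent prevalence $P_a$. The law of $P_0$ has a bounded density on $[0,1]$, and $P_1$ has any law on $(0,1)$.
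- In the treated arm, outcomes are independent given $\mathbf M$, with $\eta(b,t)=h_b\{t/(n-1)\}$. The functions $h_0,h_1:[0,1]\to[0,1]$ have continuous, strictly positive derivatives.
- The law of the control outcomes is arbitrary.

The functions $h_b$ and the laws of $P_a$ do not depend on $n$. These conditions restrict only the observed data. Let $\mathcal J_n$ be the identified set of $(\tau,\theta)$ under Assumptions 1–3.

Let $\underline\tau$ and $\overline\tau$ be the minimum and maximum of $\mathbb E\{P_1h_1(P_0)+(1-P_1)h_0(P_0)\}$ over all couplings of $P_1$ and $P_0$. Define also
$$\begin{aligned}
\underline\theta&=\mathbb E\big[\{P_0+h_1(P_0)-1\}_++\{h_0(P_0)-P_0\}_+\big],\\
\overline\theta&=\mathbb E\big[\min\{P_0,h_1(P_0)\}+\min\{1-P_0,h_0(P_0)\}\big].
\end{aligned}$$

**Theorem 2.** *In the binary model, $\mathcal J_n$ is convex and converges in Hausdorff distance to $[\underline\tau,\overline\tau]\times[\underline\theta,\overline\theta]$. We have $\underline\tau=\overline\tau$ if and only if*
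$$P_1\ \text{ or }\ h_1(P_0)-h_0(P_0)\ \text{ is almost surely constant.}\tag{3}$$
*In every case,*
$$\overline\theta-\underline\theta=\sum_{b=0}^1\mathbb E\min\{P_0,\,1-P_0,\,h_b(P_0),\,1-h_b(P_0)\}>0 .$$

The limits $\underline\theta$ and $\overline\theta$ are the bounds of Robins and Richardson (2010), averaged over the control prevalence. Large clusters therefore do not remove the ambiguity in the NDE, NIE or IME. Under (3), a combination $a_1\mathrm{NDE}+a_2\mathrm{IME}+a_3\mathrm{SME}$ is identified in the limit exactly when $a_1=a_2$. The total effect splits into spillover and a remainder, and the remainder cannot be split further.

*Remark 1.* This asymmetry does not arise merely because Assumption 3 is silent about one's own mediator. If $h_0<h_1$ and we also require $R_j(0,t)\le R_j(1,t)$, then $\theta$ is still unidentified in the limit.

### 4.2 The exact rate under conditionally independent outcomes

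Put $w_b=h_b(1-h_b)$ and
$$\sigma(p,z)=\{p\,w_1(z)+(1-p)\,w_0(z)\}^{1/2},\qquad \gamma=\max\mathbb E\,\sigma(P_1,P_0)>0,$$
where the maximum is over all couplings.

**Theorem 3.** *In the binary model, suppose that (3) holds. The identified set of $\tau$ under Assumptions 1–3 is an interval whose lower and upper endpoints are*
$$\tau^\circ\mp\{\gamma+o(1)\}\sqrt{\frac{\log n}{n}} .$$

Thus the rate in Theorem 1(ii), including its logarithm, is attained at every such law. The identification error is negligible on the scale $K^{-1/2}$ exactly when $K\log n/n\to0$. The main work is in attaining the endpoints. We must make the cluster-average response unusually high at $S$, while every individual response stays monotone and the outcomes under every fixed intervention stay exactly independent.

### 4.3 The cost of residual outcome correlation

**Theorem 4.** *For every $n\ge4$ and $\zeta\in(0,1)$, there is a causal model with binary mediators and outcomes that satisfies Assumptions 1–3 and has*
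$$\omega=0,\qquad\delta+\beta_2\le\frac9{n+1},\qquad v\le\frac{\zeta^3}3+O(n^{-1}),\qquad \tau-\tau^\circ\ge\zeta-\zeta^2-O(n^{-1}),$$
*with absolute implied constants.*

Letting $\zeta\to0$ with $n\zeta^3\to\infty$ shows that neither the exponent nor the constant in $(3v)^{1/3}$ can be improved. Keeping $\zeta$ fixed shows that large clusters alone are not enough. Some restriction on outcome dependence is needed.

## 5. The motivating example revisited

In Section 2.2, $P_0$ is uniform, $\mathbb EP_1=0.7$ and $h_0(z)=h_1(z)=z$. Hence $\tau^\circ=1/2$, $[\underline\theta,\overline\theta]=[1/4,3/4]$, and $\gamma=\int_0^1\sqrt{z(1-z)}\,dz=\pi/8$. Theorems 2 and 3 give the following comparison.

| Effect | Value under (1) | Identified set under Assumptions 1–3 |
|---|---|---|
| NIE | $0.2$ | converges to $[-0.05,\,0.45]$ |
| IME | $0$ | converges to $[-0.25,\,0.25]$ |
| SME | $0.2$ | $0.2\pm\{\pi/8+o(1)\}\sqrt{\log n/n}$ |

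The same observed law shows that averaging, monotonicity and stratification are each needed.

**Proposition 2.** *Fix the observed law of this example.*

*(a) Under Assumptions 1–3, the identified set of any one summand $\mathbb E\,Y_j\{1,M_j(1),\mathbf M_{-j}(0)\}$ of $\tau$ contains $[1/n,\,1-1/n]$.*

*(b) If monotonicity is deleted from Assumption 3, each point of $(1/3,2/3)$ lies in the identified set of $\tau$ for all large $n$.*

*(c) The conclusion of (b) also holds if Assumption 3 is replaced by monotonicity of $Y_j(1,\mathbf m)$ in every coordinate of $\mathbf m$.*

By (a), the data say almost nothing about any one summand of $\tau$, although they determine the average in the limit. Theorem 1 therefore cannot be obtained by averaging individual-level bounds, however sharp those are.

## 6. Discussion

Our results trade cross-world independence for a shape restriction within the treated arm, together with conditions on within-cluster dependence. When $D$ is empty, the estimators of Cheng and Li (2024) already target (2). A valid confidence interval for that functional becomes valid for the natural effect after widening by a known upper bound on the error in Corollary 1.

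There are two practical limits. First, convergence is slow. In Section 5 the leading term of the half-length is about $0.03$ at $n=1000$. Theorem 1 is uninformative at the cluster sizes, about eleven, in the application of Cheng and Li (2024). Second, we have studied identification only. Estimating (2) without extrapolation also requires the mediator totals of the two arms to overlap. We have not treated unbounded outcomes, continuous mediators, or spillover along a general network.

## Appendix A. Proofs for Section 3

Write $X=\mathbf M(1)$, $Z=\mathbf M(0)$ and $\mathcal H=\{D(1),X\}$. Define
$$T=\frac1n\sum_jR_j(X_j,S-Z_j),\quad F(s)=\frac1n\sum_jR_j(X_j,s-X_j),\quad f(s)=\frac1n\sum_j\eta_j\{D(1),X_j,s-X_j\},$$
so that $\tau=\mathbb ET$. By Assumptions 1 and 2, the law of $\mathbf Y(1,\mathbf m)$ given $\mathcal H=(d,x)$ is the law of $\mathbf Y$ given $(A,D,\mathbf M)=(1,d,\mathbf m)$. Hence $\mathbb E\{R_j(b,t)\mid\mathcal H\}=\eta_j\{D(1),b,t\}$. It follows that $\eta_j$ is nondecreasing in $t$ and $\mathbb E\{F(s)\mid\mathcal H\}=f(s)$. Since $0\le X_j,Z_j\le L$,
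$$F(S-L)\le T\le F(S+L),\qquad g(s-L)\le f(s)\le g(s).\tag{4}$$

Unless $s=\sum_jX_j$, the summands of $F(s)$ need not occur together under any intervention. Small groups of them do, however. Let $\mathcal S_r=\{rL,\dots,(n-r)L\}$.

**Lemma 1.** *For $s\in\mathcal S_2$, $\operatorname{Var}\{F(s)\mid\mathcal H\}=n^{-2}\sum_{j,l}c_{jl}\{D(1),X_j,X_l,s\}$. Under Assumption 4 and for $s\in\mathcal S_r$, the summands of $F(s)$ are $r$-wise independent given $(\mathcal H,U)$, and $\mathbb E\{F(s)\mid\mathcal H,U\}=f(s)+U$.*

*Proof.* Fix $X=x$, a total $s\in\mathcal S_r$ and a set $J$ of at most $r$ individuals. Then $0\le s-\sum_{j\in J}x_j\le(n-|J|)L$. So some $\mathbf m$ with total $s$ agrees with $x$ on $J$. For this $\mathbf m$, $R_j(x_j,s-x_j)=Y_j(1,\mathbf m)$ for all $j\in J$. The second claim now follows from Assumption 4.

For the first claim, take $J=\{j,l\}$. The conditional covariance of the two summands equals the observed covariance given $(A,D,\mathbf M)=(1,d,\mathbf m)$. By Assumption 3, the observed joint law of $(Y_j,Y_l)$ depends on $\mathbf m$ only through $(m_j,m_l,s)$. The covariance is therefore $c_{jl}(d,x_j,x_l,s)$. ∎

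The next lemma is a form of the classical inequality between the Kolmogorov and Cramér–von Mises distances.

**Lemma 2.** *Let $F$ be a random nondecreasing function from a finite interval of integers to $[0,1]$. Suppose it has mean $f$ and variance at most $w$ at each point. Then $\mathbb E\max(F-f)_+$ and $\mathbb E\max(f-F)_+$ are at most $(3w)^{1/3}$.*

*Proof.* For $u\in[\min f,1]$, let $s(u)=\max\{s:f(s)\le u\}$, which is not random. Suppose that $\Delta=\max(F-f)_+$ is positive and attained at $s^*$. For $f(s^*)\le u\le F(s^*)$ we have $s(u)\ge s^*$, and so $(F-f)\{s(u)\}\ge F(s^*)-u$. Consequently
$$\int_{\min f}^1(F-f)^2\{s(u)\}\,du\ge\Delta^3/3 .$$
Taking expectations gives $\mathbb E\Delta^3\le3w$, and Jensen's inequality gives the first bound. For the second, apply the first to $1-F(-s)$. ∎

**Proof of Theorem 1.** In (i), take $r=2$ and $U=0$. In (ii), take $r=2k$. Assumptions 2 and 4 imply $\mathbb EU=0$. In both cases $0\le g(t)+U\le1$, since this is an average of conditional outcome means. If $\mathcal S_r$ is empty, then $\beta_r=1$ and there is nothing to prove. Otherwise let
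$$\Delta_\pm=\max_{s\in\mathcal S_r}\big[\pm\{F(s)-f(s)-U\}\big]_+ .$$
Outside an event of probability $\beta_r$, both $S-L$ and $S+L$ lie in $\mathcal S_r$. By (4),
$$\mathbb Eg(S-2L)-\mathbb E\Delta_--\beta_r\ \le\ \tau\ \le\ \mathbb Eg(S+L)+\mathbb E\Delta_++\beta_r.\tag{5}$$
Replacing $g$ by $\bar g$ changes either side by at most $\omega$, whatever the dependence between $g$ and $S$. By (2) and monotonicity, $\mathbb E\bar g(S-2L)\le\tau^\circ\le\mathbb E\bar g(S+L)$. Therefore
$$|\tau-\tau^\circ|\le\max(\mathbb E\Delta_+,\mathbb E\Delta_-)+\omega+\delta+\beta_r .$$

For (i), apply Lemmas 1 and 2 conditionally on $\mathcal H$. Jensen's inequality then gives $\mathbb E\Delta_\pm\le(3v)^{1/3}$.

For (ii), we use the moment method for limited independence (Schmidt et al., 1995). By Lemma 1, the conditional $2k$th central moment of $F(s)$ is the same as if its summands were independent. Integrating the tail bound $2e^{-2nu^2}$ of Hoeffding (1963) shows that this moment is at most $2\,k!/(2n)^k$. Now $2|\mathcal S_r|\le2nL\le e^k$ and $k!\le\{(k+1)/2\}^k$, so
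$$\mathbb E\Delta_\pm\le\Big\{\frac{2nL\,k!}{(2n)^k}\Big\}^{1/(2k)}\le\Big\{\frac{e(k+1)}{4n}\Big\}^{1/2}\le\sqrt{\frac{k+1}n}.\qquad∎$$

**Proof of Proposition 1 and Corollary 1.** Part (a) holds because each outcome has variance at most $1/4$.

For (b), write
$$\delta=\sum_t\{\bar g(t)-\bar g(t-1)\}\,\mathbb P(S-2L<t\le S+L).$$
Each probability is at most $3L\lambda$, and the increments are nonnegative with sum at most one. The event defining $\beta_r$ contains at most $2(r+1)L$ values of $S$.

For (c), additivity makes $g(t)-\bar g(t)$ a mean-zero variable that does not depend on $t$, so $\omega=0$. The second claim is Lemma 2 applied to $g$. The third is the sub-Gaussian maximal inequality for at most $nL$ variables with variance proxy $1/(4n)$.

Corollary 1 follows by averaging Theorem 1 over $(\mathbf C,N)$ and applying (a) and (b). ∎

## Appendix B. Proofs for Sections 4 and 5

In each construction we specify $X$, $Z$ and the treated outcomes. The treatment and the control outcomes $\mathbf Y(0,\mathbf m)$ are drawn independently of these, from their observed laws. In the binary model, Assumptions 1 and 2 hold and the observed law is reproduced provided that $X$ and $Z$ have the correct marginal laws and

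> $(\star)$ for each $\mathbf m$, given $X$, the variables $Y_j(1,\mathbf m)$ are independent Bernoulli variables with means $\eta(m_j,\sum_{l\ne j}m_l)$.

Conversely, every compatible model has these properties. They are preserved under mixtures, so all identified sets below are convex.

In the binary model, $\int_0^1\binom ns z^s(1-z)^{n-s}dz=1/(n+1)$, so $\lambda=O(n^{-1})$. Also $\eta(b,t+1)-\eta(b,t)=O(n^{-1})$, and
$$g(t)=\bar X\eta(1,t)+(1-\bar X)\eta(0,t),\qquad \bar X=\frac1n\sum_jX_j.$$
Along any sequence of compatible models, every weak limit of the law of $(\bar X,S/n)$ is a coupling of $P_1$ and $P_0$.

### B.1 Proof of Theorem 2 and Remark 1

*Outer bounds.* By (5), with $v\le1/(4n)$, we have $\tau=\mathbb Eg(S)+o(1)$ uniformly over compatible models. So all limit points of $\tau$ lie in $[\underline\tau,\overline\tau]$.

Next let $F_b(s)=n^{-1}\sum_jR_j(b,s-b)$. The argument of Lemma 1 shows that its summands are pairwise independent for $2\le s\le n-2$. By Lemma 2, $\mathbb E|F_b(S)-h_b(S/n)|\to0$ uniformly over models. Now
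$$\theta=\mathbb E\Big\{\frac1n\sum_jZ_jR_j(1,S-1)+\frac1n\sum_j(1-Z_j)R_j(0,S)\Big\}.$$
The first average lies between $\{S/n+F_1(S)-1\}_+$ and $\min\{S/n,F_1(S)\}$. The second lies between $\{F_0(S)-S/n\}_+$ and $\min\{1-S/n,F_0(S)\}$. Hence all limit points of $\theta$ lie in $[\underline\theta,\overline\theta]$.

*Attainment.* Take any coupling $(P_1,P_0)$, and given it draw the $X_j$ independently from Bernoulli$(P_1)$. Let the $V_j$ be uniform on $[0,1]$, independent of each other and of $(P_1,P_0,X)$. Set
$$Z_j=\mathbb 1(V_j\le P_0),\qquad R_j(1,t)=\mathbb 1\{V_j\le\eta(1,t)\},\qquad R_j(0,t)=\mathbb 1\{1-V_j\le\eta(0,t)\}.$$
Assumption 3 and $(\star)$ hold. Since $S_{-j}/n\to P_0$ in probability, we obtain $\theta\to\overline\theta$ and $\tau\to\mathbb E\{P_1h_1(P_0)+(1-P_1)h_0(P_0)\}$. Replacing $V_j$ by $1-V_j$ in the two responses gives $\theta\to\underline\theta$, with the same limit of $\tau$. All four corners of the rectangle are therefore limits of points of $\mathcal J_n$. With convexity and the outer bounds, this proves Hausdorff convergence.

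*Lengths.* The coupling affects the limit of $\tau$ only through $\operatorname{Cov}\{P_1,(h_1-h_0)(P_0)\}$. Under (3), this covariance is always zero. Otherwise it is zero for the independent coupling and positive when the two variables are comonotone. The formula for $\overline\theta-\underline\theta$ follows from $\min(z,h)-(z+h-1)_+=\min(z,1-z,h,1-h)$.

*Remark 1.* Use $R_j(b,t)=\mathbb 1\{V_j\le\eta(b,t)\}$ for both values of $b$. If $Z$ is independent of the $V_j$, then $\theta\to\mathbb E\{h_0+P_0(h_1-h_0)\}$, where $h_b=h_b(P_0)$. If instead $Z_j=\mathbb 1\{(V_j-h_0)\bmod1\le P_0\}$, then $\theta\to\mathbb E\{h_0+\min(P_0,h_1-h_0)\}$, which is strictly larger. ∎

### B.2 Proof of Theorem 3

Under (3), one of $\bar X$ and $\eta(1,S)-\eta(0,S)$ has variance $O(n^{-1})$. Their covariance equals $\mathbb Eg(S)-\mathbb E\bar g(S)$. Also $|\mathbb E\bar g(S)-\tau^\circ|\le\delta=O(n^{-1})$. Thus, uniformly over compatible models,
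$$\mathbb Eg(S)=\tau^\circ+O(n^{-1/2}).\tag{6}$$
It remains to find the extremes of $\tau-\mathbb Eg(S)$. Fix $\epsilon\in(0,1/4)$. Constants below may depend on $\epsilon$ and on the binary model.

**Outer bounds.** Let $k=\lceil\frac12\log n\rceil$ and $\sigma_\epsilon^2=\sigma^2+\epsilon$. For $s\in\mathcal S_{2k}$, put
$$Q(s)=\sqrt n\,\{F(s)-f(s)\}/\sigma_\epsilon(\bar X,s/n).$$
Assumption 4 holds with $U=0$. By Lemma 1, given $X$, the $2k$th moment of $Q(s)$ equals that of the version $Q'$ with fully independent summands. For large $n$, $Q'$ has conditional variance at most one, and its centered summands are bounded by $(n\epsilon)^{-1/2}$. The moment generating function bound of Bennett (1962) gives
$$\mathbb E\big(e^{\pm\sqrt{2k}\,Q'}\mid X\big)\le\exp\big\{k\,e^{\sqrt{2k/(n\epsilon)}}\big\}=e^{k+o(1)}.$$
Since $|y|^{2k}\le(2k)^ke^{-2k}e^{\sqrt{2k}|y|}$, we get $\mathbb EQ(s)^{2k}\le3(2k/e)^k$ for large $n$.

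Choose a grid in $\mathcal S_{2k}$ that contains both endpoints, has gaps at most $\lceil\sqrt n\rceil$, and has at most $2\sqrt n$ points. Let $Q^*$ be the maximum of $|Q|$ over the grid. Then $\mathbb E(Q^*)^{2k}\le6(2k)^k$, so $\|Q^*\|_{2k}\le\{1+o(1)\}\sqrt{\log n}$.

In (4), round $S+1$ up and $S-1$ down to the grid. Outside an event of probability $\beta_{2k}=O(n^{-1}\log n)$, for large $n$,
$$|T-g(S)|\le n^{-1/2}\sigma_{2\epsilon}(\bar X,S/n)\,Q^*+O(n^{-1/2}).$$
Apply Hölder's inequality with exponents $2k/(2k-1)$ and $2k$, and use $\sigma_{2\epsilon}\le\min(1,\sigma+\sqrt{2\epsilon})$. Along any sequence of compatible models,
$$\limsup_n\sqrt{n/\log n}\ |\tau-\mathbb Eg(S)|\le\gamma+\sqrt{2\epsilon}.$$
Letting $\epsilon\to0$ proves the outer bounds.

**A binomial coupling.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define the binomial quantile
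$$B_r(p,y)=\min\big[i:\mathbb P\{\mathrm{Bin}(r,p)\le i\}\ge\Phi(y)\big].$$
Part (a) of the next lemma rests on a one-dimensional case of the contraction theorem of Caffarelli (2000), which we prove directly.

**Lemma 3.** *Let $r\ge2$.*

*(a) If $p\le p'$ and $y'\ge y-\sqrt{r-1}\,(p'-p)$, then $B_r(p',y')\ge B_r(p,y)$.*

*(b) For an absolute constant $c$, $|B_r(p,y)-rp|\le c\sqrt r\,(1+|y|)$.*

*(c) If $\alpha\sqrt r\to\infty$, then $B_r(p,y)=rp+\sqrt{rp(1-p)}\,\{y+o(1)\}$, uniformly over $\Phi(y)\in[\alpha,1-\alpha]$ and $p$ in a compact subset of $(0,1)$.*

*Proof.* The function $\mu(z)=\Phi(z)/\phi(z)=\int_0^\infty e^{zu-u^2/2}du$ is increasing, and $\mu(0)<2$. In particular,
$$(\Phi^{-1})'(u)\le2/\min(u,1-u).\tag{7}$$

(a) For $1\le i\le r$, let $\psi(p)=\mathbb P\{\mathrm{Bin}(r,p)\ge i\}$. Then $B_r(p,y)\ge i$ if and only if $y+\Phi^{-1}\{\psi(p)\}>0$. It suffices to show that $(\Phi^{-1}\circ\psi)'\ge\kappa:=\sqrt{r-1}$ on $(0,1)$.

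The derivative $\psi'=e^{-\Psi}$ is a beta density, and $\Psi''=(i-1)/p^2+(r-i)/(1-p)^2\ge\kappa^2$. Fix $p$ and put $z=\Psi'(p)/\kappa$. Then
$$\psi'(q)\le\psi'(p)\exp\{-\kappa z(q-p)-\kappa^2(q-p)^2/2\}.$$
Integrating on each side of $p$ gives
$$\psi(p)\le\psi'(p)\mu(z)/\kappa,\qquad1-\psi(p)\le\psi'(p)\mu(-z)/\kappa .$$
Let $x=\Phi^{-1}\{\psi(p)\}$. Use the first inequality if $z\le x$, and the second otherwise. In either case, monotonicity of $\mu$ gives $\psi'(p)/\phi(x)\ge\kappa$.

(b) At $B=B_r(p,y)$, both $\mathbb P(\mathrm{Bin}\le B)$ and $\mathbb P(\mathrm{Bin}\ge B)$ are at least $\Phi(-|y|)$. Hoeffding's inequality gives $2(B-rp)^2/r\le-\log\Phi(-|y|)=O(1+y^2)$.

(c) By the Berry–Esseen theorem, the standardized quantile lies between $\Phi^{-1}\{\Phi(y)\mp O(r^{-1/2})\}$. Now apply (7). ∎

**Attainment.** All auxiliary variables below are independent unless stated otherwise.

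*Step 1: the mediators.* Take a coupling $(P_1,P_0)$ that attains $\gamma$. Given it, draw the $X_j$ from Bernoulli$(P_1)$ and draw $S^*\sim\mathrm{Bin}(n,P_0)$. Partition $\{0,\dots,n\}$ into $O(\log n)$ intervals, each of length $O(n/\log n)$. Let $I$ be the interval containing $S^*$, and put $z_I=\min I/n$ and $H(s)=\mathbb P(S^*\le s\mid I)$.

Draw $W$ uniformly on $(0,1)$ and set $S=\min\{s:H(s)\ge W\}$. Then $S\in I$, and $S$ has the law of $S^*$. Draw $Z$ uniformly among the binary vectors with total $S$. Both $X$ and $Z$ have the required laws.

Let $\mathcal E$ be the event that $\bar X\in[\epsilon,1-\epsilon]$, that $I\subset[\epsilon n,(1-\epsilon)n]$, and that the realized interval has probability at least $(\log n)^{-2}$. This event is determined by $(X,I)$. Its last requirement fails with probability $O(1/\log n)$. On $\mathcal E$, every jump of $H$ is $O\{(\log n)^2/n\}$.

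Let the $V_j$ be uniform on $(0,1)$. Off $\mathcal E$, set $R_j(b,t)=\mathbb 1\{V_j\le\eta(b,t)\}$. This choice is monotone, satisfies $(\star)$ given $(X,I)$, and contributes $O(n^{-1})$ to $\tau-\mathbb Eg(S)$. Steps 2 and 3 define the responses on $\mathcal E$, conditionally on $(X,I)$.

*Step 2: a process with normal marginals that peaks at $S$.* Let $\alpha=(\log n)^3/\sqrt n$, with $n$ large. Toss a coin that shows heads with probability $1-2\alpha$. On heads, put
$$G(s)=\Phi^{-1}\Big(\alpha+(1-2\alpha)\big[1-2\operatorname{dist}\{H(s)-W,\mathbb Z\}\big]\Big).$$
On tails, put $G(s)=\Phi^{-1}(W')$ for all $s$, where $W'$ is uniform on $(0,\alpha)\cup(1-\alpha,1)$.

For fixed $s$, the distance above is uniform on $[0,1/2]$. Hence $G(s)$ is exactly standard normal. By (7),
$$|G(s+1)-G(s)|\le\frac4\alpha\{H(s+1)-H(s)\}=O\Big(\frac1{\sqrt n\log n}\Big).\tag{8}$$
Moreover $|H(S\pm1)-W|=o(\alpha)$. So on heads,
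$$\Phi^{-1}(1-2\alpha)\le G(S\pm1)\le\Phi^{-1}(1-\alpha),\qquad\text{and thus}\qquad G(S\pm1)=\{1+o(1)\}\sqrt{\log n}.\tag{9}$$

*Step 3: the responses.* Let $r_b$ be the number of individuals with $X_j=b$, and put
$$u_b=\{r_bw_b(z_I)/n\}^{1/2}/\sigma(\bar X,z_I).$$
Then $u_0^2+u_1^2=1$, and on $\mathcal E$ both weights are bounded away from $0$ and $1$. With a new standard normal variable $\Xi$, define
$$G_0(s)=u_0G(s)+u_1\Xi,\qquad G_1(s)=u_1G(s)-u_0\Xi .$$
For each fixed $s$, these are independent standard normal variables, and $u_0G_0+u_1G_1=G$. For $b\le s\le n-1+b$, put
$$B^b(s)=B_{r_b}\{\eta(b,s-b),\,G_b(s)\}.$$
Order the individuals with $X_j=b$ uniformly at random. For these individuals, set $R_j(b,t)=1$ exactly when $j$ is among the first $B^b(t+b)$. For $b\ne X_j$, set $R_j(b,t)=\mathbb 1\{V_j\le\eta(b,t)\}$.

To check Assumption 3, note that $\sqrt{r_b-1}\,\{\eta(b,t+1)-\eta(b,t)\}$ is at least a constant multiple of $n^{-1/2}$ for $0\le t\le n-2$. For large $n$ this exceeds the increments in (8). By Lemma 3(a), $B^b$ is nondecreasing, and hence so is every $R_j(b,\cdot)$.

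To check $(\star)$, fix $\mathbf m$ with total $s$, so that $Y_j(1,\mathbf m)=R_j(m_j,s-m_j)$. The relevant counts $B^b(s)$ are independent binomial variables. A uniformly random subset of binomial size has independent Bernoulli membership indicators. Individuals with $m_j\ne X_j$ use their own independent $V_j$. Thus $(\star)$ holds given $(X,I)$, and hence given $X$.

*Step 4: the value of $\tau$.* On $\mathcal E$, (4) gives $T\ge F(S-1)$. Also $f(S-1)=g(S)+O(n^{-1})$. Consider
$$\Gamma_n=\sqrt{\frac n{\log n}}\,(F-f)(S-1)=\frac1{\sqrt{n\log n}}\sum_b\big\{B^b(S-1)-r_b\,\eta(b,S-1-b)\big\}.$$
With conditional probability tending to one uniformly on $\mathcal E$, the coin shows heads and
$$|G_b(S-1)|\le u_b\Phi^{-1}(1-\alpha)+|\Xi|\le\Phi^{-1}(1-\alpha),\qquad b=0,1.$$
Lemma 3(c), relation (9) and $|S/n-z_I|=O(1/\log n)$ then give
$$\Gamma_n=\frac{\sigma(\bar X,z_I)}{\sqrt{\log n}}\sum_bu_bG_b(S-1)+o_p(1)=\sigma(\bar X,z_I)+o_p(1)\quad\text{on }\mathcal E .$$

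By Lemma 3(b), $|\Gamma_n|$ is at most a constant multiple of $\{1+|\Xi|+|G(S-1)|\}/\sqrt{\log n}$. This is bounded in $L^2$: use (9) on heads, and note that tails contribute at most one to the second moment of $G(S-1)$. We may therefore take expectations. Since $(\bar X,z_I)\to(P_1,P_0)$ in probability,
$$\liminf_n\sqrt{\frac n{\log n}}\,\{\tau-\mathbb Eg(S)\}\ge\mathbb E\big[\sigma(P_1,P_0)\,\mathbb 1\{P_0,P_1\in(\epsilon,1-\epsilon)\}\big].$$
Letting $\epsilon\to0$ and using (6) gives the upper endpoint. For the lower endpoint, replace $G$ by $-G$ and use $T\le F(S+1)$. ∎

### B.3 Proof of Theorem 4

Let $X$ be uniform on $\{0,1\}^n$. Independently, let $S$ be uniform on $\{0,\dots,n\}$, and let $Z$ be uniform given its total $S$. For $0\le t\le n-1$, define
$$\Lambda(t)=\max\Big\{\frac t{n-1},\ \min\Big(1,\frac Sn+\zeta\Big)\mathbb 1(t\ge S-1)\Big\},\qquad R_j(b,t)=\mathbb 1\{V_j\le\Lambda(t)\},$$
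where the $V_j$ are independent uniform variables. The responses are monotone and independent of $X$, so Assumptions 1–3 hold. The regression $\eta(b,t)=\mathbb E\Lambda(t)$ does not depend on $b$, so $\omega=0$. Proposition 1(b) gives $\delta+\beta_2\le9/(n+1)$.

We have
$$0\le\Lambda(t)-\frac t{n-1}\le\Big(\zeta-\frac{t-S}n\Big)_+\mathbb 1(t-S\ge-1).$$
Summing over the values of $S$ gives, uniformly in $t$,
$$\mathbb E\Lambda(t)\le\frac t{n-1}+\frac{\zeta^2}2+O(n^{-1}),\qquad\operatorname{Var}\Lambda(t)\le\frac{\zeta^3}3+O(n^{-1}).$$

Given $(X,S)$, the variable $F(s)$ has variance at most $1/(4n)$ and mean $\bar X\Lambda(s-1)+(1-\bar X)\Lambda(s)$. By Lemma 1, $v\le\zeta^3/3+O(n^{-1})$. The bound on $\mathbb E\Lambda(t)$ gives $\tau^\circ\le1/2+\zeta^2/2+O(n^{-1})$. Finally, $S_{-j}\ge S-1$, so
$$\tau\ge\mathbb E\min(1,S/n+\zeta)=\tfrac12+\zeta-\tfrac12\zeta^2+O(n^{-1}).$$
Subtracting proves the theorem. ∎

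### B.4 Proof of Proposition 2

In this example $S$ is uniform on $\{0,\dots,n\}$, and $S_{-j}$ is uniform on $\{0,\dots,n-1\}$. In each construction, $X$ is independent of everything else. By convexity, it suffices to exhibit a high and a low value.

(a) Let $R_l(b,t)=\mathbb 1\{V_l\le t/(n-1)\}$. For $l\ne j$, take independent uniform variables $V_l$. With a further uniform variable $W$, set $V_j=\{(S_{-j}-1+W)/n\}\bmod1$. This is again uniform, so $(\star)$ holds. We have $R_j(b,S_{-j})=1$ almost surely unless $S_{-j}=0$. Taking $V_j=\{(S_{-j}+1+W)/n\}\bmod1$ instead makes $R_j(b,S_{-j})=0$ unless $S_{-j}=n-1$.

(b) Let $R_j(b,t)=\xi_{jt}$, where the $\xi_{jt}$ are independent Bernoulli$\{t/(n-1)\}$ variables. Draw $S$ independently. For $0<S<n$, set $Z_j=1$ for the $S$ individuals with the largest $\xi_{j,S-1}-\xi_{j,S}$, breaking ties at random. By symmetry, $Z$ has the correct law.

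Given $S/n\to z\in(0,1)$, the fractions of individuals with difference $+1$ and $-1$ both tend to $z(1-z)<\min(z,1-z)$. So with probability tending to one, every individual receives $\max(\xi_{j,S-1},\xi_{j,S})$. Hence $\tau\to\int_0^1(2z-z^2)\,dz=2/3$. Reversing the ranking gives $\tau\to1/3$.

(c) Let each individual $j$ independently nominate a uniformly chosen peer $\nu_j$, and put $Y_j(1,\mathbf m)=m_{\nu_j}$. These responses are monotone and satisfy $(\star)$. Draw $S$ independently, and set $Z_l=1$ for the $S$ most nominated individuals, breaking ties at random.

If $n_+$ individuals are nominated at least once, then $T=n^{-1}\sum_jZ_{\nu_j}\ge\min(1,S/n_+)$. Since $n_+/n\to1-e^{-1}$ in probability,
$$\liminf_n\tau\ge\frac12+\frac1{2e}>\frac23 .$$
Choosing the least nominated individuals instead gives $\limsup_n\tau\le1/2-1/(2e)<1/3$. ∎
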